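# A Short Runtime Proof for Genetic Programming in the PAC Framework

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Genetic programming (GP) is difficult to analyze when candidate functions are compared on random samples. Kötzing, Neumann and Spöhel showed that a linear GP algorithm learns every linear pseudo-Boolean function with weights $\pm1$ in $O(n^2)$ expected iterations, given at least $c_0 n\log n$ samples per iteration. We give a short, self-contained proof of this theorem. It follows a single quantity, the larger of the number of weights that are too small and the number that are too large, and estimates its drift over two iterations. The argument needs no phases or restarts, and it works with only $300n$ samples per iteration. It also yields their general bound on the time needed to approximate the target.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

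**General Terms:** Theory, Algorithms

**Keywords:** Genetic Programming, PAC Learning, Drift Analysis, Runtime Analysis

## 1. INTRODUCTION

Genetic programming (GP) searches for a function with a desired behavior by repeated variation and selection. Its rigorous runtime analysis began with the work of Durrett et al. [3] on problems whose fitness depends only on the structure of a syntax tree. Lissovoi and Oliveto [8] survey the field, and Dang et al. [1] have recently extended it to Cartesian GP.

The first runtime analysis of GP in Valiant's PAC framework [10] is due to Kötzing, Neumann and Spöhel [6]. Their main result [6, Theorem 3] concerns an algorithm called Linear GP. It states that, for a large enough constant $c_0$ and samples of size at least $c_0n\log n$, the algorithm identifies $n$ unknown weights from $\{-1,1\}$ in $O(n^2)$ expected iterations. We know of no proof other than the original one.

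That proof first derives an exact formula for comparing two binomial variables. It uses the formula to tabulate the biases of four types of mutation in three regimes, and restricts attention to runs in which every bias is detected. A first phase then balances the numbers $b$ and $c$ of the two kinds of wrong weights, an invariance argument keeps them balanced, and a second phase brings them to zero. Markov's inequality and a restart argument complete the proof.

We replace these steps by one drift estimate for $\max\{b,c\}$, which holds at every non-optimal search point. Balance therefore never has to be reached or maintained. Mutations within the smaller class of wrong weights leave the maximum unchanged and need no analysis. Misleading samples are subtracted from the drift, so we never condition on their absence. This also removes the factor $\log n$ from the sample size.

Several ingredients come from [6]: the two classes of wrong weights, the amplification of a bias given by a central binomial probability, and the pair of repairs that leads to the sum $\sum_k n^2/k^2$. Moreover, the potential $\lceil (b+c)/2\rceil$, used there for the second phase of the approximation result, equals ours when $|b-c|\le1$. Our contribution is the observation that the maximum governs the entire run, sampling errors included. Shortening runtime proofs by drift analysis is a well-established practice (see e.g. Doerr et al. [2] and Lengler [7]). The only result we use without proof is Hoeffding's inequality.

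Section 2 recalls the problem and the algorithm. Section 3 proves a lemma on sampled comparisons, and Section 4 deduces the main theorem from it. Section 5, which the main theorem does not need, treats approximations. Section 6 concludes.

## 2. PROBLEM AND ALGORITHM

The setting is that of [6]. In the *identification problem*, the unknown target is

$$f_{\mathrm{OPT}}(x)=\sum_{j=1}^n w_j^*x_j,\qquad x\in\{0,1\}^n,$$

with all $w^*_j\in\{-1,1\}$. A search point is a function $f$ of the same form, with weights $w_j\in\{-1,1\}$. Its errors on a string $x$ and on a multiset $S$ of strings are

$$e_x(f)=|f(x)-f_{\mathrm{OPT}}(x)|,\qquad e_S(f)=\sum_{x\in S}e_x(f).$$

**Algorithm 1:** Linear GP with sample size $z$.

```
1  Draw the weights of f uniformly at random;
2  repeat forever
3      Draw a position i uniformly from {1,...,n};
4      Let f' be f with the sign of weight i flipped;
5      Draw a fresh multiset S of z independent uniform strings;
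6      if e_S(f') <= e_S(f) then replace f by f';
```

The flip is *accepted* if the test in line 6 succeeds. We write $f_t$ for the current function after $t$ iterations. The *learning time* is the first $t$ with $f_t=f_{\mathrm{OPT}}$.

## 3. PROPERTIES OF SAMPLED COMPARISONS

Split the wrong positions of $f$ into

$$B(f)=\{j: w_j<w_j^*\},\qquad C(f)=\{j:w_j>w_j^*\}.$$

Then

$$e_x(f)=2\,\Bigl|\sum_{j\in B(f)}x_j-\sum_{j\in C(f)}x_j\Bigr|. \tag{1}$$

The *level* of $f$ is $m(f)=\max\{|B(f)|,|C(f)|\}$. It is zero exactly when $f=f_{\mathrm{OPT}}$. We call $f$ *tied* if $|B(f)|=|C(f)|$. A position is *critical* for $f$ if it lies in the larger of the two sets, or in either set if $f$ is tied.

A flip changes just one of the two sets, and by one element. So it changes the level by at most one, and the following hold.

- An untied function of level $m$ has $m$ critical positions. Flipping one of them lowers the level.
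- A tied function of level $m$ has $2m$ critical positions. Flipping one of them gives an untied function of level $m$.
- If a flip raises the level, then the new function is untied and the flipped position is critical for it.

We use Hoeffding's inequality [4] in the following form: a sum of $z$ independent random variables with values in $[-1,1]$ and common mean $\mu>0$ is nonpositive with probability at most $e^{-z\mu^2/2}$.

**LEMMA 1.** *Let $z\ge300n$.*

*(a) A flip of a critical position is accepted with probability at least $1/2$.*

*(b) A flip that raises the level to $k$ is accepted with probability at most $(k/(9n))^2$.*

**PROOF.** Let $g$ arise from $f$ by flipping a position $i$ that is critical for $f$. Part (a) concerns the move from $f$ to $g$. By the third observation above, part (b) concerns the move from $g$ to $f$ when $f$ is untied.

As (1) is symmetric in the two sets, we may assume $i\in B(f)$. Put $b=|B(f)|=m(f)$ and $c=|C(f)|\le b$. For a uniform string $x$, let

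$$Y=\sum_{j\in B(f)\setminus\{i\}}x_j-\sum_{j\in C(f)}x_j .$$

This integer is independent of $x_i$, and (1) gives

$$D:=\frac{e_x(f)-e_x(g)}2=|Y+x_i|-|Y|=\begin{cases}x_i&\text{if }Y\ge0,\\-x_i&\text{if }Y<0.\end{cases}$$

Let $D_S$ be the sum of $D$ over the sample. The move from $f$ to $g$ is accepted iff $D_S\ge0$, and the reverse move iff $D_S\le0$. Adding $c$ to $Y$ turns each term $-x_j$ into the fair bit $1-x_j$. Hence $q:=P(Y\ge0)$ is the probability of at least $c$ heads in $b+c-1$ fair coin tosses.

If $b=c$, there are $2c-1$ tosses, so $q=1/2$. Then $D$, and with it $D_S$, is symmetric about $0$. This proves (a) for tied $f$.

If $b>c$, there are at least $2c$ tosses. Counting only the first $2c$ and using symmetry gives $q\ge(1+u)/2$, where $u=\binom{2c}{c}4^{-c}$. Since $(2j-1)^2(4j+1)=(2j)^2(4j-3)+1$, we have the standard estimate

$$u^2=\prod_{j=1}^c\Bigl(\frac{2j-1}{2j}\Bigr)^2\ge\prod_{j=1}^c\frac{4j-3}{4j+1}=\frac1{4c+1}\ge\frac1{4b}.$$

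Thus $\mathbb E[D]=q-1/2\ge1/(4\sqrt b)$. By Hoeffding's inequality, and since $e^y\ge y^2$ for $y\ge0$,

$$P(D_S\le0)\le e^{-z/(32b)}\le e^{-9n/b}\le\Bigl(\frac b{9n}\Bigr)^2 .$$

This is (b). The bound is less than $1/2$, so (a) follows for untied $f$ as well. □

## 4. RUNTIME ANALYSIS

To turn expected progress into expected time, we use the variable drift theorem of Mitavskiy, Rowe and Cannings [9] and Johannsen [5]. For completeness we include its usual proof (see [7]).

**LEMMA 2.** *Let $(g_t)$ be a Markov chain on the search points, and let $\tau$ be its hitting time of a set $G$ containing $f_{\mathrm{OPT}}$. Let $h$ be positive and nondecreasing on $\{1,\dots,n\}$. Suppose that from every $g\notin G$, one step lowers the level by at least $h(m(g))$ in expectation. Then $\mathbb E[\tau]\le\sum_{k=1}^n1/h(k)$.*

**PROOF.** Let $\Phi(k)=\sum_{j=1}^k1/h(j)$. As $h$ is nondecreasing, $\Phi(k)-\Phi(k')\ge(k-k')/h(k)$ for all levels $k\ge1$ and $k'\ge0$. So the expectation of $\Phi(m(g_{\min\{t,\tau\}}))$ falls by at least $P(\tau>t)$ from time $t$ to time $t+1$. It stays in $[0,\Phi(n)]$, and therefore $\mathbb E[\tau]=\sum_{t\ge0}P(\tau>t)\le\Phi(n)$. □

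We now prove the main theorem. It contains [6, Theorem 3], because $c_0n\log n\ge300n$ for all $n\ge2$ once $c_0$ is large enough. No single flip lowers the level of a tied function, so we take the iterations in pairs.

**THEOREM 3.** *Let $|S|\ge300n$. For every target and every initial function, Linear GP has expected learning time at most $14n^2$.*

**PROOF.** Run two iterations from a function $f$ of level $m\ge1$. Let $L$ be the number of these iterations that lower the level, and $R$ the number that raise it. In total, the level falls by $L-R$.

We bound $\mathbb E[L]$ by Lemma 1(a). If $f$ is untied, the first iteration lowers the level with probability at least $\frac mn\cdot\frac12$. If $f$ is tied, the first iteration yields an untied function of level $m$ with probability at least $\frac{2m}n\cdot\frac12$, and the second then lowers the level with probability at least $\frac m{2n}$. In both cases, $\mathbb E[L]\ge m^2/(2n^2)$.

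No function proposed in the two iterations has level above $m+2\le3m$. So Lemma 1(b) gives $\mathbb E[R]\le2\,(3m/(9n))^2\le m^2/(4n^2)$. Together,

$$\mathbb E[L-R]\ge\frac{m^2}{4n^2}. \tag{2}$$

Apply Lemma 2 with $g_t=f_{2t}$, $G=\{f_{\mathrm{OPT}}\}$ and $h(k)=k^2/(4n^2)$. The expected learning time is at most

$$2\sum_{k=1}^n\frac{4n^2}{k^2}\le\frac{4\pi^2}3\,n^2<14n^2.\qquad\square$$

## 5. APPROXIMATIONS

The *expected error* of $f$ is the mean of $e_x(f)$ over a uniform string $x$. The estimates above also give the bound $O(n\log n+n^2/\delta^2)$ of [6, Theorem 4], again with a linear sample size.

**THEOREM 4.** *Let $|S|\ge300n$ and $\delta>0$. Linear GP reaches a function of expected error at most $\delta$ within an expected number of at most $8n(1+\ln n)+64n^2/\delta^2$ iterations.*

**PROOF.** Let $G$ be the set of these functions, and put $\ell=\delta^2/2$. Take $f\notin G$ of level $m$, and define $L$ and $R$ as in the proof of Theorem 3.

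If $f$ is untied, that proof gives

$$\mathbb E[L-R]\ge\frac m{2n}-\frac{m^2}{4n^2}\ge\frac m{4n}.$$

If $f$ is tied, then $f(x)-f_{\mathrm{OPT}}(x)$ has mean $0$ and variance $2m$, so the expected error of $f$ is at most $\sqrt{2m}$. As $f\notin G$, we get $m>\ell$, and (2) gives $\mathbb E[L-R]\ge(m+\ell)^2/(16n^2)$.

Lemma 2 therefore applies to $g_t=f_{2t}$ with $h(k)=\min\{k/(4n),\,(k+\ell)^2/(16n^2)\}$. The expected number of iterations is at most

$$2\sum_{k=1}^n\Bigl(\frac{4n}k+\frac{16n^2}{(k+\ell)^2}\Bigr)\le8n(1+\ln n)+\frac{32n^2}{\ell}.\qquad\square$$

## 6. CONCLUSIONS

The quadratic learning time of Linear GP follows from one estimate on sampled comparisons and one count over two iterations. Measuring progress by the larger class of wrong weights makes a division into phases unnecessary. Charging misleading samples to the drift removes the need for restarts and lowers the required sample size to $O(n)$. We have not optimized the constants, nor revisited the refinements for special targets in [6, Theorems 5 and 6].

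Kötzing, Neumann and Spöhel ask about mutations that flip several weights at once, and about weights with more than two values. Our proof relies on single flips and on there being only two kinds of wrong weights. It would be interesting to find a counterpart of the level in either of those settings.

## 7. REFERENCES

[1] D.-C. Dang, R. Kalkreuth, and A. Opris. Runtime analysis of Cartesian genetic programming in evolving Boolean functions. arXiv:2606.15923, 2026.

[2] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64:673–697, 2012.

[3] G. Durrett, F. Neumann, and U.-M. O'Reilly. Computational complexity analysis of simple genetic programming on two problems modeling isolated program semantics. In *Proc. of FOGA'11*, pages 69–80. ACM, 2011.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

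[5] D. Johannsen. *Random Combinatorial Structures and Randomized Search Heuristics*. PhD thesis, Universität des Saarlandes, 2010.

[6] T. Kötzing, F. Neumann, and R. Spöhel. PAC learning and genetic programming. In *Proc. of GECCO'11*, pages 2091–2096. ACM, 2011.

[7] J. Lengler. Drift analysis. arXiv:1712.00964, 2018.

[8] A. Lissovoi and P. S. Oliveto. Computational complexity analysis of genetic programming. In *Theory of Evolutionary Computation: Recent Developments in Discrete Optimization*, pages 475–518. Springer, 2020.

[9] B. Mitavskiy, J. E. Rowe, and C. Cannings. Theoretical analysis of local search strategies to optimize network communication subject to preserving the total number of links. *International Journal of Intelligent Computing and Cybernetics*, 2:243–284, 2009.

[10] L. G. Valiant. A theory of the learnable. *Commun. ACM*, 27:1134–1142, 1984.
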